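\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SO}{\mathbb{SO}(3)}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\title{UWB and IMU Fusion under Arbitrary Nonnegative NLOS Errors: Exact Observability Condition and Order-Optimal Stochastic Filter for Bounded Flights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when, and how accurately, a vehicle can navigate with Ultra-wideband (UWB) ranges and an Inertial Measurement Unit (IMU) if unidentified ranges carry arbitrary nonnegative Non-line-of-sight (NLOS) errors. The flight is bounded, the anchors are known, and the IMU has no bias. A time window is called tethered with margin $\mu$ if every translation and heading change of the flight lengthens some Line-of-sight (LOS) link by at least $\mu$ times the size of that change. With two-way ranging, the state is uniformly observable if and only if all windows of some length $T$ are tethered with a common margin. For such flights, a filter on $\mathbb{SE}_2(3)$ forgets any initial error exponentially fast. It needs no magnetometer, noise covariance or LOS labels, and the fraction of NLOS ranges may be arbitrarily close to one. Let $T$ be long enough for the size and speed of the flight, and let the gyroscope drift by at most about a radian in time $T/\mu$. The root-mean-square position error is then at most of order
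$\sigma_d/\mu+\sigma_a(T/\mu)^{3/2}+g\sigma_\Omega(T/\mu)^{5/2}$,
where $\sigma_d,\sigma_a,\sigma_\Omega$ are the range, accelerometer and gyroscope noise levels. For small margins and small noise, no estimator improves this order in the worst case over layouts and flights, even when every range is LOS. The guarantee extends to one-way ranging with a drifting clock. It is unattainable from time differences of arrival alone.
\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{ndoor} vehicles often navigate by correcting an IMU with UWB ranges to fixed anchors. When the direct radio path is blocked, the signal arrives late and the range is too long. This NLOS error can greatly exceed the ranging noise, persist for a long time, and affect most anchors at once. Hashim, Eltoukhy and Vamvoudakis \cite{hashim} proposed a nonlinear stochastic UWB and IMU filter for unknown noise covariance, and listed operation in NLOS conditions among the reasons for using UWB. Their analysis, however, takes the position reconstructed from the ranges to be exact. It also relies on a magnetometer and on treating the accelerometer output as gravity. This leaves open what can be guaranteed when most ranges are wrong and nobody knows which.

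Nonlinear observers with global or semi-global guarantees are available for uncorrupted ranges \cite{batista,berkane}. NLOS errors are usually handled by detection and rejection \cite{guvenc}, asymmetric noise models \cite{kok,ren}, adaptive robust losses \cite{arc}, or learned corrections \cite{dual}. Cram\'er--Rao analysis shows that a range with an unknown bias carries no Fisher information \cite{qi,dickerson}, but it presumes that the biased ranges have been identified. Secure state estimation does not need that knowledge, but it allows errors of both signs and therefore requires a majority of correct sensors \cite{fawzi}. The closest earlier idea comes from static localization, where an NLOS range is used as an upper bound on a distance \cite{venkatesh,gholami}. Such constraints are the cables of a tensegrity framework \cite{roth}. In statistics, a scalar location can be estimated under one-sided contamination of most of a sample \cite{carpentier}. We know of no earlier exact observability condition, global convergence proof, or matching error bounds for inertial navigation under arbitrary NLOS errors.

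The approach taken here is to let the IMU join the recent positions of the vehicle into a nearly rigid curve. Each range ties a point of this curve to an anchor by a cable. LOS cables are taut and NLOS cables are slack, so a few taut cables can hold the curve in place however many slack ones there are. For bounded flights, known anchors and a bias-free IMU, the contributions are as follows:
\begin{enumerate}
\item[1)] A filter is designed that is globally exponentially bounded in mean square on tethered flights, whatever the nonnegative NLOS errors. It works under Assumption~\ref{as} with a 6-axis IMU, and with two-way or one-way ranging (Theorem~\ref{th:filter}).
\item[2)] For two-way ranging, tethering is shown to be necessary and sufficient for uniform observability (Theorem~\ref{th:obs}).
\item[3)] For small margins and noise, the worst-case position error of the filter is shown to be optimal up to a universal constant. The lower bound holds without any NLOS errors (Theorem~\ref{th:lower}).
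\item[4)] For two-way ranging with one tag that keeps moving horizontally inside the convex hull of the anchors, independent blockages with any positive LOS probability are tolerated (Corollary~\ref{co:random}).
\end{enumerate}

Section~\ref{s:pre} fixes the notation and Section~\ref{s:prob} states the problem. Section~\ref{s:filter} presents the filter and its analysis. Section~\ref{s:obs} treats observability, Section~\ref{s:lower} proves the lower bound, and Section~\ref{s:con} concludes. The Appendix treats random blockage.

\section{Preliminaries}\label{s:pre}

\begin{table}[h]
\centering
\caption{Nomenclature}
\begin{tabular}{ll}
\toprule
$R,P,V$ & Attitude, position and velocity, together an element of $\mathbb{SE}_2(3)$\\
$t_k,h_k,b_k,p_k$ & Time, anchor, tag offset and tag position of packet $k$\\
$d_k,\nu_k,n_k$ & Reading, NLOS excess and noise of packet $k$\\
$\tau,f$ & Clock offset and clock rate, in range units\\
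$\rho$ & Radius of a ball containing the flight and the anchors\\
$T,\mu,S$ & Window length, tethering margin, and $S=T/\mu$\\
\bottomrule
\end{tabular}
\end{table}

The Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. The standard basis of $\R^3$ is $e_1,e_2,e_3$, gravity is $ge_3$, and $[a]_\times b=a\times b$. The rotation about $e_3$ by the angle $\psi\in\R/2\pi\mathbb{Z}$ is $Y_\psi$. Angles are represented in $[-\pi,\pi]$, so that
\[
\tfrac{2}{\pi}|\psi|\le\|Y_\psi-\mathbf{I}\|\le|\psi|.
\]
A pair $z=(w,\psi)$ of a vector and an angle has size $|z|=\|w\|+\rho|\psi|$. Pairs are added componentwise, and the size obeys the triangle inequality.

\begin{lem}\label{le:rot}
Let $Z,Z'\in\SO$.
(a) There is $\theta$ with $\|Z'Y_\theta-Z\|=\|Z'e_3-Ze_3\|$.
(b) If $\gamma'$ is a nonnegative multiple of $Z'e_3$, then $\|Z'e_3-Ze_3\|\le2\|\gamma'-gZe_3\|/g$.
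\end{lem}
\begin{proof}
A smallest rotation $O$ taking a unit vector $u$ to $u'$ satisfies $\|O-\mathbf{I}\|=\|u'-u\|$. Take $u=Ze_3$ and $u'=Z'e_3$. Then $OZ$ and $Z'$ have the same third column, so $OZ=Z'Y_\theta$ for some $\theta$. Part (b) follows from $\|gZ'e_3-\gamma'\|=\big|g-\|\gamma'\|\big|\le\|\gamma'-gZe_3\|$.
\end{proof}

\section{Problem Formulation}\label{s:prob}

All processes are progressively measurable for a filtration $(\cF_t)$, and $\beta$ is a vector Brownian motion for this filtration.

\subsection{Navigation Kinematics and IMU}

The vehicle obeys
\begin{equation}\label{kin}
\dot R=R[\Omega]_\times,\qquad \dot P=V,\qquad \dot V=Ra+ge_3,
\end{equation}
with locally bounded inputs $\Omega$ and $a$. As in \cite{hashim}, the IMU noise is Brownian with unknown, time-varying covariance. The gyroscope and accelerometer deliver the increments
\begin{equation}
d\Theta_m=\Omega\,dt+\cQ_\Omega\,d\beta,\qquad dA_m=a\,dt+\cQ_a\,d\beta.
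\end{equation}

\subsection{UWB Ranging with NLOS Errors}

Packet $k$ is received at time $t_k$. It links a known anchor $h_k$ to a tag with known body-frame offset $b_k$, located at $p_k=P(t_k)+R(t_k)b_k$. Every bounded interval contains finitely many packets. The reading is
\begin{equation}\label{range}
d_k=\|p_k-h_k\|+\tau(t_k)+\nu_k+n_k,\qquad \nu_k\ge0.
\end{equation}
The packet is \emph{LOS} if $\nu_k=0$. Nothing else is assumed about the excesses $\nu_k$. They may be unbounded, and they may be chosen causally by an adversary who sees the flight, the noise and the filter.

In \emph{two-way} ranging, $\tau=f=0$. In \emph{one-way} ranging the anchors are synchronized, as in a Time Difference Of Arrival (TDOA) system, and the tags share a free-running clock
\[
d\tau=f\,dt+\cQ_\tau\,d\beta,\qquad df=\cQ_f\,d\beta,
\]
whose initial state is unknown. Time is divided into windows $I_j=[jT,(j+1)T)$.

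\begin{assum}\label{as}
For known $\rho,T>0$ and $\mu\in(0,1]$,
\begin{equation}\label{bdd}
\|P\|,\ \|p_k\|,\ \|h_k\|\le\rho\le gT^2,\qquad \|V\|\le gT.
\end{equation}
For unknown constants $\sigma_\Omega,\sigma_a,\sigma_d$ with $\sigma_\Omega^2S\le1$, where $S=T/\mu$,
\[
\|\cQ_\Omega\|_F\le\sigma_\Omega,\qquad \|\cQ_a\|_F,\|\cQ_f\|\le\sigma_a,\qquad \sqrt T\|\cQ_\tau\|\le\sigma_d,\qquad \E\max_{t_k\in I_j}n_k^2\le\sigma_d^2 .
\]
\end{assum}

For a flight with bounded position and velocity, \eqref{bdd} is met by taking $T$ large enough. The range noise need not be centered or independent. For $K$ packets per window with Gaussian noise of variance at most $s^2$, the expected maximum is $O(s^2\log 2K)$. The number of NLOS packets enters the error bound in no other way.

\subsection{Tethering}

For $z=(w,\psi)$, the \emph{displaced flight} $(Y_{-\psi}R,\,Y_{-\psi}(P+w),\,Y_{-\psi}V)$ solves \eqref{kin} with the same inputs. It moves a point $p$ by $\Delta_z(p)=Y_{-\psi}(p+w)-p$, and it lengthens link $k$ by
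\[
\ell_k(z)=\|p_k+w-Y_\psi h_k\|-\|p_k-h_k\|.
\]
Let $u_k$ be the unit vector from $h_k$ to $p_k$, or zero if they coincide. Convexity of the norm and the triangle inequality give
\begin{equation}\label{convex}
u_k^\top\Delta_z(p_k)\le\ell_k(z)\le|z|.
\end{equation}

\begin{defn}
An interval is \emph{$\mu$-tethered} if its LOS packets satisfy
\begin{equation}\label{tether}
\max_{k\ \mathrm{LOS}}\ \ell_k(z)\ge\mu|z|\qquad\text{for every }z.
\end{equation}
\end{defn}

For links of nonzero length, the case $\psi=0$ of \eqref{tether} says exactly that the convex hull of the LOS bearings $u_k$ contains the ball of radius $\mu$ about the origin. One implication is \eqref{convex}, and the other follows by letting $w\to0$. The bearings are collected over the whole interval, so two anchors never need to be in LOS at the same instant.

\section{Stochastic Navigation Filter}\label{s:filter}

Integrate the gyroscope in the Stratonovich sense, $dC=C[\circ\,d\Theta_m]_\times$ with $C(0)=\mathbf{I}$. This requires no covariance. The unknown rotation $Z=CR^\top$ changes only through gyroscope noise. Define three vectors in $\R^4$, each with a spatial part and a clock part:
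\[
x=(ZP,\tau),\qquad v=(ZV,f),\qquad \gamma=(gZe_3,0).
\]
A superscript $s$ denotes the spatial part. In two-way ranging, all clock parts below are set to zero.

The filter holds estimates $\hat x=(\hat x^s,\hat\tau)$, $\hat v$, $\hat\gamma$ and a rotation $\hat Z_j$. Their initial values are arbitrary, except that $\hat\gamma^s$ is a nonnegative multiple of $\hat Z_0e_3$. During $I_j$ the filter propagates
\begin{equation}\label{pred}
d\hat x=\hat v\,dt,\qquad d\hat v=(C\,dA_m,0)+\hat\gamma\,dt,\qquad d\hat\gamma=0
\end{equation}
in the It\^o sense, and it outputs
\begin{equation}\label{out}
(\hat R,\hat P,\hat V)=(\hat Z_j^\top C,\ \hat Z_j^\top\hat x^s,\ \hat Z_j^\top\hat v^s)\in\mathbb{SE}_2(3).
\end{equation}

At the end of the window, a candidate correction $z=(\delta,\theta)$ is scored by its largest \emph{signed} residual
\begin{equation}\label{F}
F(z)=\max_{t_k\in I_j}\Big\{\big\|\hat x^s(t_k)+C(t_k)b_k+\delta-\hat Z_jY_\theta h_k\big\|+\hat\tau(t_k)-d_k\Big\},
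\end{equation}
with $F=-\infty$ for an empty window. An NLOS excess can only lower a term of this maximum. Let $\hat z=(\hat\delta,\hat\theta)$ be a measurably chosen minimizer of
\begin{equation}\label{J}
J(z)=\frac{\mu}{2}|z|+\begin{cases}\max\{F(z),0\},&\text{two-way},\\ F(z),&\text{one-way}.\end{cases}
\end{equation}
With the innovation $y=(\hat\delta,-F(\hat z))$ and a gain $\lambda>0$, the update is
\begin{equation}\label{upd}
\hat x\leftarrow\hat x+3\lambda y,\qquad \hat v\leftarrow\hat v+\frac{3\lambda^2}{T}y,\qquad \hat\gamma\leftarrow\hat\gamma+\frac{\lambda^3}{T^2}y.
\end{equation}
Finally, $\hat Z_{j+1}=O\hat Z_jY_{\hat\theta}$, where $O$ is a smallest rotation that aligns the third column with the new $\hat\gamma^s$. If $\hat\gamma^s=0$, take $O=\mathbf{I}$.

Write $\tilde x=x-\hat x$, and likewise $\tilde v,\tilde\gamma,\tilde\tau$. A subscript $j$ denotes the value at time $jT$, after the update. Define
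\begin{align*}
\epsilon(t)&=\|\hat P-P\|+\rho\|\hat R-R\|+\frac{\rho}{gT}\|\hat V-V\|,\\
\epsilon_{\rm in}&=\|\tilde x_0\|+S\|\tilde v_0\|+S^2\|\tilde\gamma_0\|+\rho\|\hat Z_0-Z_0\|,\\
\cE&=\frac{\sigma_d}{\mu}+\sigma_aS^{3/2}+g\sigma_\Omega S^{5/2}.
\end{align*}

\begin{thm}\label{th:filter}
There are universal constants $\kappa,q_0,c_1,c_2>0$ with the following property. Let Assumption~\ref{as} hold, let $\lambda=\kappa\mu$, and suppose that either
\begin{enumerate}
\item[(i)] ranging is two-way, and each $I_j$ is $\mu$-tethered with probability at least $1-q_0$ conditionally on $\cF_{jT}$; or
\item[(ii)] ranging is one-way, and every $I_j$ is $\mu$-tethered.
\end{enumerate}
Then, for every initialization and whatever the sizes of the NLOS excesses,
\begin{equation}\label{main}
\E[\epsilon(t)^2]\le c_1e^{-c_2t/S}\,\E[\epsilon_{\rm in}^2]+c_1\cE^2\qquad\text{for all }t\ge0.
\end{equation}
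\end{thm}

The proof combines the stability of a sharp minimum \cite{burke} with the usual rescaling of a chain of integrators \cite{gauthier}. The first step shows that, in a tethered window, the accuracy of the correction does not depend on the current errors in position, heading and clock offset.

For a given window, put $z^*=(\tilde x_j^s,\theta^*)$, where Lemma~\ref{le:rot} supplies $\theta^*$ with
\begin{equation}\label{tilt}
\|\hat Z_jY_{\theta^*}-Z_j\|=\|(\hat Z_j-Z_j)e_3\|\le2\|\tilde\gamma_j\|/g.
\end{equation}
Let $\chi_j$ be $0$ if $I_j$ is $\mu$-tethered and $1$ otherwise, and let
\begin{equation}\label{eta}
\eta_j=\max_{t_k\in I_j}|n_k|+2\sup_{I_j}\|\tilde x-\tilde x_j\|+\rho\sup_{I_j}\|Z-Z_j\|+\frac{2\rho}{g}\|\tilde\gamma_j\|,
\end{equation}
where the first term is zero for an empty window.

\begin{lem}\label{le:fix}
In both cases of Theorem~\ref{th:filter},
\[
|\hat z-z^*|\le\frac{4\eta_j}{\mu}+2\chi_j|z^*|,\qquad \|y-\tilde x_j\|\le2|\hat z-z^*|+\eta_j.
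\]
\end{lem}
\begin{proof}
Since $C=ZR$, we have $\hat x^s(t_k)+C(t_k)b_k=Z(t_k)p_k-\tilde x^s(t_k)$. Substitute this and \eqref{range} in \eqref{F}. Then replace $Z(t_k)$ by $Z_j$, $\tilde x(t_k)$ by $\tilde x_j$, $\hat Z_jY_\theta$ by $Z_jY_{\theta-\theta^*}$, and $n_k$ by zero. By \eqref{tilt} and \eqref{eta}, the $k$th term changes by at most $\eta_j$. It becomes
\[
\ell_k(z')-\nu_k-\tilde\tau_j,\qquad z'=\big(Z_j^\top(\delta-\tilde x_j^s),\ \theta-\theta^*\big),\qquad |z'|=|z-z^*|.
\]
Using $\nu_k\ge0$, \eqref{convex} and \eqref{tether}, we obtain for every $z$
\begin{align}
F(z)+\tilde\tau_j&\le|z-z^*|+\eta_j,\label{up}\\
F(z)+\tilde\tau_j&\ge\mu|z-z^*|-\eta_j\qquad\text{if }\chi_j=0.\label{low}
\end{align}
In the two-way case $\tilde\tau_j=0$, so both inequalities also hold for $\max\{F,0\}$.

If $\chi_j=0$, then $J(\hat z)\le J(z^*)$ gives
\[
\mu|\hat z-z^*|\le2\eta_j+\tfrac{\mu}{2}\big(|z^*|-|\hat z|\big)\le2\eta_j+\tfrac{\mu}{2}|\hat z-z^*|.
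\]
If $\chi_j=1$, ranging is two-way and $\frac{\mu}{2}|\hat z|\le J(z^*)\le\eta_j+\frac{\mu}{2}|z^*|$. This proves the first claim.

The spatial part of $y-\tilde x_j$ has norm at most $|\hat z-z^*|$. The clock part occurs only in case (ii), where \eqref{up} and \eqref{low} bound it by $|\hat z-z^*|+\eta_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:filter}]
Take $\kappa\le1$. Below, $c$ denotes universal constants independent of $\kappa$ and $q_0$, and $c_\kappa$ denotes constants depending only on $\kappa$.

\emph{Step 1: propagation.} If $q_i$ are the columns of $\cQ_\Omega$, It\^o's formula gives
\[
dZ=C\Big([\cQ_\Omega d\beta]_\times+\tfrac12\sum\nolimits_i[q_i]_\times^2\,dt\Big)R^\top.
\]
Within a window, therefore,
\[
d\tilde x=\tilde v\,dt+dm_1,\qquad d\tilde v=\tilde\gamma\,dt+dm_2,\qquad d\tilde\gamma=dm_3,
\]
where
\[
dm_1=(dZ\,P,\ \cQ_\tau d\beta),\qquad dm_2=(dZ\,V-C\cQ_ad\beta,\ \cQ_fd\beta),\qquad dm_3=(g\,dZ\,e_3,\ 0).
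\]
By Assumption~\ref{as}, the drift of $m_i$ is at most $g\sigma_\Omega^2T^{3-i}$. The three diffusion coefficients are at most $c$ times
\[
\sigma_dT^{-1/2}+g\sigma_\Omega T^2,\qquad \sigma_a+g\sigma_\Omega T,\qquad g\sigma_\Omega.
\]

Put $\zeta=(\tilde x,\ T\tilde v/\lambda,\ T^2\tilde\gamma/\lambda^2)$, and let $3\times3$ matrices act on its three blocks. With $N=e_1e_2^\top+e_2e_3^\top$, the value of $\zeta$ just before the update is $e^{\lambda N}\zeta_j+\omega_j+\omega_j'$. Here $\omega_j$ collects the stochastic integrals, so $\E[\omega_j\mid\cF_{jT}]=0$, and $\omega_j'$ collects the drifts. Since $T/\lambda=S/\kappa$ and $\sigma_\Omega^2S\le1$,
\begin{equation}\label{noise}
\E\|\omega_j\|^2\le c\Big(\sigma_d^2+\frac{\sigma_a^2T^3}{\lambda^2}+\frac{g^2\sigma_\Omega^2T^5}{\lambda^4}\Big)\le c_\kappa\lambda\cE^2,
\qquad
\|\omega_j'\|\le\frac{cg\sigma_\Omega^2T^3}{\lambda^2}\le c_\kappa\lambda\cE.
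\end{equation}

Without noise, $\|\tilde x-\tilde x_j\|\le2\lambda\|\zeta_j\|$ on $I_j$. Also $\rho\|\tilde\gamma_j\|/g\le\lambda^2\|\zeta_j\|$ by \eqref{bdd}. By Doob's inequality, the noise terms in \eqref{eta} have second moment at most $c(\sigma_d^2+\sigma_a^2T^3+g^2\sigma_\Omega^2T^5)\le c\mu^2\cE^2$. Hence
\begin{equation}\label{etab}
\E[\eta_j^2]/\mu^2\le c\kappa^2\,\E\|\zeta_j\|^2+c\,\cE^2.
\end{equation}

\emph{Step 2: update.} With $G=(3,3,1)^\top$, \eqref{upd} yields
\begin{equation}\label{rec}
\zeta_{j+1}=(e^{\lambda N}-\lambda Ge_1^\top)\zeta_j+\omega_j+\big[\omega_j'-\lambda G(y-\tilde x_j)\big].
\end{equation}
The matrix $M=N-Ge_1^\top$ has characteristic polynomial $(s+1)^3$. Let $H\succ0$ solve $HM+M^\top H=-\mathbf{I}$, and let $\|\cdot\|_H$ be the associated norm on block vectors. The first matrix in \eqref{rec} is $\mathbf{I}+\lambda M+\lambda^2N^2/2$. For small $\kappa$ its $H$-norm is thus at most $1-c_0\lambda$, with a universal $c_0\in(0,1]$.

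Set $\alpha_j=\rho\|\hat Z_j-Z_j\|$ and
\[
U_j=\E\|\zeta_j\|_H^2,\qquad B_j=\E[\alpha_j^2],\qquad D_j=\E\big[(|\hat z-z^*|+\eta_j)^2\big].
\]
The first two terms of \eqref{rec} are orthogonal in mean square. Separate them from the bracket using $(r+r')^2\le(1+c_0\lambda)r^2+(1+1/(c_0\lambda))r'^2$. Lemma~\ref{le:fix} and \eqref{noise} then give
\begin{equation}\label{U}
U_{j+1}\le(1-c_0\lambda)U_j+c\lambda D_j+c_\kappa\lambda\cE^2.
\end{equation}
By \eqref{tilt}, $\|Y_{\theta^*}-\mathbf{I}\|\le2\|\hat Z_j-Z_j\|$, so $|z^*|\le\|\zeta_j\|+\pi\alpha_j$. This bound is $\cF_{jT}$-measurable, and $\E[\chi_j\mid\cF_{jT}]\le q_0$. Lemma~\ref{le:fix} and \eqref{etab} therefore imply
\begin{equation}\label{D}
D_j\le c(\kappa^2+q_0)U_j+cq_0B_j+c\,\cE^2.
\end{equation}

\emph{Step 3: attitude.} Let $Z'=\hat Z_jY_{\hat\theta}$. From \eqref{tilt} and \eqref{eta}, $\rho\|Z'-Z_{j+1}\|\le|\hat z-z^*|+\eta_j$. The choice of $O$ and Lemma~\ref{le:rot}(b) give
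\[
\|\hat Z_{j+1}-Z'\|=\|(\hat Z_{j+1}-Z')e_3\|\le2\|\tilde\gamma_{j+1}\|/g+\|Z'-Z_{j+1}\|.
\]
Consequently
\begin{equation}\label{B}
B_{j+1}\le c\lambda^4U_{j+1}+cD_j.
\end{equation}

\emph{Step 4: conclusion.} Consider the Lyapunov sequence $W_j=U_j+\lambda B_j$. Combining \eqref{U}--\eqref{B},
\[
W_{j+1}\le\big[1-c_0\lambda+c\lambda(\kappa^2+q_0)\big]U_j+cq_0\lambda B_j+c_\kappa\lambda\cE^2.
\]
Fix $\kappa$ and $q_0$ small enough that $W_{j+1}\le(1-c_0\lambda/2)W_j+c_\kappa\lambda\cE^2$. Iteration gives
\begin{equation}\label{Ufinal}
U_j\le c_\kappa(1-c_0\lambda/2)^j\,\E[\epsilon_{\rm in}^2]+c_\kappa\cE^2.
\end{equation}
For small $q_0$, \eqref{D} and \eqref{B} also give $B_{j+1}\le B_j/4+c(U_j+U_{j+1}+\cE^2)$. Since $1-c_0\lambda/2\ge1/2$, the sequence $B_j$ obeys a bound of the form \eqref{Ufinal} as well.

For $t\in I_j$, \eqref{out} and \eqref{bdd} give $\rho\|\hat R-R\|\le\alpha_j+\eta_j$ and
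\[
\epsilon(t)\le\|\tilde x(t)\|+T\|\tilde v(t)\|+3(\alpha_j+\eta_j).
\]
By Step 1, the second moment of the right side is at most $c(U_j+B_j+\cE^2)$. Finally $\lambda j\ge\kappa t/S-1$, which proves \eqref{main}.
\end{proof}

\subsection{Magnetometer and Random Blockage}

With the 9-axis IMU of \cite{hashim}, only the bearings matter. Suppose that $m_m=R^\top m_r+n_m$ is measured at each time $jT$, where $m_r$ is a known unit vector not parallel to $e_3$, and $\rho^2\E\|n_m\|^2\le\sigma_d^2$. Fix $\theta=0$ in \eqref{J}, and let $\hat Z_j$ minimize $\|\hat Ze_3-\hat\gamma_j^s/g\|+\|\hat Zm_r-Cm_m\|$ over $\hat Z\in\SO$.

\begin{cor}\label{co:mag}
For this filter, Theorem~\ref{th:filter} holds with \eqref{tether} required only for $\psi=0$. The constants depend only on the angle between $m_r$ and $e_3$.
\end{cor}
\begin{proof}
Comparison with the candidate $Z_j$ gives
\[
\|(\hat Z_j-Z_j)e_3\|+\|(\hat Z_j-Z_j)m_r\|\le2\big(\|\tilde\gamma_j\|/g+\|n_m\|\big).
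\]
Rotations preserve cross products, so $\alpha_j\le c_m(\lambda^2\|\zeta_j\|+\rho\|n_m\|)$, where $c_m$ depends only on that angle. Take $\theta^*=0$ and replace the last term of \eqref{eta} by $\alpha_j$. Lemma~\ref{le:fix}, \eqref{etab} and \eqref{U} remain valid, and \eqref{D} holds without $B_j$. This gives \eqref{Ufinal}, and the bound on $\alpha_j$ replaces Step 3.
\end{proof}

For example, four LOS packets per window whose bearings form a regular tetrahedron give $\mu=1/3$, whatever the number of NLOS packets. The next result needs no magnetometer. It is proved in the Appendix.

\begin{cor}\label{co:random}
Consider a deterministic flight with two-way ranging and one tag, located at $P$. In each window, all anchors are polled at each of $K$ fixed instants. Suppose that for some $r>0$ and $p\in(0,1]$:
\begin{enumerate}
\item[(a)] the ball of radius $r$ about $P(t)$ always lies in the convex hull of the anchors;
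\item[(b)] in each window, the $K$ horizontal positions have root-mean-square distance at least $r$ from their mean;
\item[(c)] given $\cF_{jT}$, the packets of $I_j$ are LOS independently, each with probability at least $p$.
\end{enumerate}
There are $\mu,K_0>0$, depending only on $r/\rho$, such that \eqref{main} holds under Assumption~\ref{as} whenever $K\ge K_0/p$.
\end{cor}

\subsection{Implementation}

Each window requires the following steps:
\begin{enumerate}
\item[1:] Propagate $C$ and \eqref{pred}, and output \eqref{out}.
\item[2:] For each packet, store $\hat x^s(t_k)+C(t_k)b_k$, $h_k$ and $d_k-\hat\tau(t_k)$.
\item[3:] Minimize \eqref{J}, apply \eqref{upd}, form $\hat Z_{j+1}$, and discard the packets.
\end{enumerate}
For fixed $\theta$, \eqref{J} is a convex problem in three variables, so Corollary~\ref{co:mag} needs one such problem per window. Without a magnetometer, $J$ is $2\rho$-Lipschitz in $\theta$, and a heading grid of spacing $\varepsilon/\rho$ attains its minimum within $\varepsilon$. Lemma~\ref{le:fix} then holds with $\eta_j+\varepsilon$ in place of $\eta_j$. Hence \eqref{main} holds with $\sigma_d+\varepsilon$ in place of $\sigma_d$.

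\section{State Determination from NLOS Ranges}\label{s:obs}

Consider noise-free two-way ranging with a 6-axis IMU. Fix a flight, its packets, and the set of LOS packets. Another solution $(R',P',V')$ of \eqref{kin} with the same inputs is \emph{$\varepsilon$-consistent} on an interval if
\[
\|P'(t_k)+R'(t_k)b_k-h_k\|\le d_k+\varepsilon
\]
for all packets in the interval. These are exactly the solutions that explain the readings with nonnegative excesses and range noise at most $\varepsilon$.

\begin{defn}
The flight is \emph{uniformly observable} if there are $T',c>0$ with the following property. On every interval of length $T'$, for all excesses on the NLOS packets and all $\varepsilon\ge0$, every $\varepsilon$-consistent solution satisfies
\[
\|R'-R\|+\|P'-P\|+\|V'-V\|\le c\,\varepsilon.
\]
\end{defn}

\begin{thm}\label{th:obs}
Suppose that $\|P\|,\|p_k\|,\|h_k\|\le\rho$ and that $V$ is bounded. The flight is uniformly observable if and only if there are $T,\mu>0$ such that every interval of length $T$ is $\mu$-tethered.
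\end{thm}
\begin{proof}
Suppose the flight is uniformly observable. Take an interval of length $T'$ and $z=(w,\psi)\ne0$. Give every NLOS packet the excess $|z|$. By \eqref{convex}, the displaced flight is $\varepsilon$-consistent with $\varepsilon=\max\{0,\max_{\rm LOS}\ell_k(z)\}$. It satisfies $|\psi|\le\frac\pi2\|R'-R\|$ and $\|w\|\le\|P'-P\|+\rho|\psi|$. Thus $0<|z|\le(1+\pi\rho)c\,\varepsilon$, which gives \eqref{tether}.

Conversely, assume tethering, and enlarge $T$ so that $\rho\le gT^2$. Every solution with the same inputs has the form
\[
R'=Q^\top R,\qquad P'=Q^\top(P+w(t)),\qquad \ddot w=g(Qe_3-e_3),
\]
with constant $Q\in\SO$. Its $k$th link has length $\|p_k+w(t_k)-Qh_k\|$. By Lemma~\ref{le:rot}(a), $\|Q-Y_\psi\|=\|\ddot w\|/g$ for some $\psi$.

Let this solution be $\varepsilon$-consistent on an interval of length $LT$, where $L=48/\mu$. Let $m=\|w(t_*)\|$ be the maximum of $\|w\|$ on the closure of the interval. Markov's inequalities for a quadratic polynomial give
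\[
\|\dot w\|\le\frac{8m}{LT},\qquad \|\ddot w\|\le\frac{16m}{(LT)^2}.
\]
Apply \eqref{tether} to $(w(t_*),\psi)$ on a subinterval of length $T$ whose closure contains $t_*$. Consistency at the resulting LOS packet yields
\[
\varepsilon\ge\mu(m+\rho|\psi|)-\frac{8m}{L}-\frac{16\rho m}{gL^2T^2}\ge\frac{\mu}{2}\,(m+\rho|\psi|).
\]
Hence $w$, $\dot w$ and $Q-\mathbf{I}$ are $O(\varepsilon)$, uniformly over the intervals. Since $P$ and $V$ are bounded, the flight is uniformly observable.
\end{proof}

Thus, on every uniformly observable flight, the filter of Section~\ref{s:filter} converges exponentially in the absence of noise, once $T$ is large enough and $\mu$ is small enough.

On an untethered flight, an estimator that guesses the LOS labels may guess correctly, but the data cannot confirm the guess. Suppose, for instance, that some displaced flight, with tag positions $p_k'$, lengthens no LOS link. Make the existing NLOS excesses large. For each LOS packet, add a packet with the same reading from an anchor at $p_k+p_k'-h_k$. Both flights explain all the data, and the added packets are LOS for the displaced flight. It therefore has LOS links at the same instants, and of the same lengths, as the original LOS links.

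Theorem~\ref{th:filter}(ii) uses TDOA hardware, but it needs the raw arrival times. To see this, poll all anchors in rounds, and compare a flight with its translate by $w\ne0$. Let the odd rounds be entirely LOS for the first flight. In its even rounds, set
\[
\nu_k=\|p_k+w-h_k\|-\|p_k-h_k\|+\|w\|\ge0.
\]
Treat the second flight in the same way, with odd and even exchanged and $w$ reversed. The two sets of readings differ by a common constant in each round, so all same-round differences agree. Both flights can be tethered: by \eqref{convex}, it suffices to place two horizontally separated tags at rest in the interior of the anchors' convex hull. Hence no estimator that uses only the IMU and these differences can satisfy \eqref{main}, even when half of all rounds are entirely LOS.

\section{Optimality}\label{s:lower}

The inertial terms of $\cE$ are the errors of dead reckoning over the time $T/\mu$, although ranges arrive in every window of length $T$. This loss is unavoidable. A position error that turns at a rate of order $\mu/T$ can stay perpendicular to every link at the instant when that link is measured.

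\begin{thm}\label{th:lower}
There are universal constants $\mu_0,c_3>0$ with the following property. Let $\mu\le\mu_0$, $\rho\le gT^2$, $\sigma_\Omega^2S\le1$ and $t\ge S$. For every estimator, causal or not, there is an experiment satisfying Assumption~\ref{as} in which
\[
\E\|\hat P(t)-P(t)\|^2\ge c_3\min\{\cE,\ \mu\rho\}^2.
\]
The experiment uses two-way ranging, a 6-axis IMU of known covariance, two tags and $O(1/\mu)$ anchors. Every packet is LOS and every window is $\mu$-tethered.
\end{thm}
\begin{proof}
We use the two-point bound \cite[Thm.~2.2]{tsybakov}. If two data laws have Kullback--Leibler divergence at most $1/2$, then under one of them any estimator errs by at least half the distance between the two true positions, with probability at least $1/4$. We construct one pair of flights for each term of $\cE$. All implied constants are universal.

Give the gyroscope and accelerometer independent isotropic noises with Frobenius norms $\sigma_\Omega$ and $\sigma_a$. By the Cameron--Martin formula, a deterministic difference $\varphi$ between two inputs of a sensor with noise level $\sigma$ contributes the divergence $\frac{3}{2\sigma^2}\int\|\varphi\|^2$.

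\emph{Step 1: the flights.} Let $m\ge4$ be an integer and $A>0$ an amplitude, both fixed below. Choose $m$ consecutive windows whose middle half contains $t$, and let $s\in[0,1]$ be the normalized time across them. Define
\[
\xi=A\sin^4(\pi s)\,(\cos s,\ \sin s,\ 0)^\top
\]
on these windows, and $\xi=0$ elsewhere. This curve is $C^3$, and $\|\xi^{(i)}\|=O(A(mT)^{-i})$ for $i\le3$. The three pairs are:
\begin{enumerate}
\item[(a)] $P^\pm=\pm\xi$ and $R^\pm=\mathbf{I}$. The gyroscope inputs agree, and the accelerometer inputs differ by $2\ddot\xi$.
\item[(b)] $P^\pm=\pm\xi$, with $R^\pm$ the smallest rotation taking $e_3$ to the direction of $ge_3\mp\ddot\xi$. Both accelerometer inputs equal $-(g^2+\|\ddot\xi\|^2)^{1/2}e_3$, and $\|\Omega^\pm\|=O(\|\xi^{(3)}\|/g)$ for small $A/\rho$.
\item[(c)] $P^\pm=\pm Ae_1$ and $R^\pm=\mathbf{I}$. The IMU inputs agree.
\end{enumerate}

\emph{Step 2: the packets.} Mount the tags at $b$ and $-b$, where $b=\rho e_1/4$. Since $\rho\le gT^2$, each tag stays within $O(A)$ of its nominal position $b$ or $-b$. Range at the instants $(j+\frac13)T$ and $(j+\frac23)T$. For each tag and instant, choose a unit vector $n$ as specified below, and an orthonormal basis $o_1,o_2$ of $n^\perp$. Place four anchors at offsets $\pm\rho o_1/4$ and $\pm\rho o_2/4$ from the midpoint of the two hypothetical tag positions.

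In (a) and (b), within the $m$ chosen windows, take $n$ along the difference of the two tag positions. Elsewhere the positions coincide, and we take $n=e_1$ and $n=e_2$ at the two instants. The two flights then have identical ranges, and we set $n_k=0$.

In (c), take $n=e_1$ and $n=Y_{1/(3m)}e_1$. The ranges then differ by at most $A/m$. Choose the noise $n_k$ so that each reading is the average of the two ranges.

We claim that the two vectors $n,n'$ used for one tag in one window satisfy
\begin{equation}\label{angle}
\|n\times n'\|\ge c/m
\end{equation}
for a universal $c>0$. Only the chosen windows in (a) and (b) need checking. There the tag positions differ by $2\xi$ horizontally. In (b), $R^-=(R^+)^\top$ has a horizontal axis, so $R^+b-R^-b$ is vertical, with norm at most $\rho\|\ddot\xi\|/(2g)$. At the ranging instants $\sin(\pi s)\ge2/(3m)$, and hence
\[
\|\ddot\xi\|=O\big(A\sin^2(\pi s)/(mT)^2\big)=O(\|\xi\|/T^2).
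\]
The vertical difference is therefore $O(\|\xi\|)$. So the horizontal parts of $n$ and $n'$ have lengths bounded below, and they form the angle $1/(3m)$. This proves \eqref{angle}.

\emph{Step 3: tethering.} For any $z=(w,\psi)$, one of the vectors $\Delta=\Delta_z(\pm b)$ satisfies
\[
\|\Delta\|\ge\max\{\|w\|,\ \|(Y_{-\psi}-\mathbf{I})b\|\}\ge|z|/8.
\]
Moreover $\|n\times\Delta\|+\|n'\times\Delta\|\ge\|n\times n'\|\,\|\Delta\|$. By \eqref{angle}, one of the eight directions $\pm o_i$ of that tag has inner product at least $c_4|z|/m$ with $\Delta$, for a universal $c_4\in(0,1]$. The true bearings differ from these directions by $O(A/\rho)$, and $\Delta_z(p_k)$ differs from $\Delta$ by $O(A|z|/\rho)$. By \eqref{convex}, every window of either flight is tethered with margin $c_4/m-O(A/\rho)$.

Take $\mu_0=c_4/8$ and $m=\lfloor c_4/(2\mu)\rfloor$. Then $m\ge4$, and $mT$ is comparable to $S$ and at most $S/2$, so the windows of Step 1 exist. If $A$ is at most a small multiple of $\mu\rho$, the margin is at least $\mu$ and \eqref{bdd} holds.

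\emph{Step 4: indistinguishability.} The divergence is $O(A^2/(\sigma_a^2S^3))$ in (a) and $O(A^2/(g^2\sigma_\Omega^2S^5))$ in (b). In (c) it is zero, and the range noise is $O(\mu A)$. Select the pair that corresponds to the largest term of $\cE$, and let $A$ be a sufficiently small multiple of $\min\{\cE,\mu\rho\}$. Assumption~\ref{as} then holds and the divergence is at most $1/2$. The two positions at time $t$ are at least $A/2$ apart, so the two-point bound completes the proof.
\end{proof}

For $\mu\le\mu_0$ and $\cE\le\mu\rho$, Theorems~\ref{th:filter} and~\ref{th:lower} show that the minimax long-run root-mean-square position error is of order $\cE$, both with and without NLOS packets. This is a worst-case statement. A particular layout may allow better accuracy, and the lower bound $\sigma_d/\mu$ uses range noise that is not centered.

\section{Conclusion}\label{s:con}

For bounded flights with known anchors and a bias-free IMU, one geometric condition on the LOS links decides whether two-way UWB ranges with arbitrary nonnegative NLOS errors determine the navigation state uniformly. Under this condition and Assumption~\ref{as}, a filter driven by the largest signed range residual is globally exponentially bounded in mean square. For small margins and noise, its worst-case position error is within a universal constant of the best error attainable from LOS ranges alone.

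The filter must be given valid values of $T$, $\mu$ and $\rho$. Its constants have not been optimized, and it has not been tested on flight data. Online selection of $T$ and $\mu$, and the estimation of IMU biases, remain open.

\section*{Appendix}
\begin{center}\textbf{Proof of Corollary~\ref{co:random}}\end{center}

Identify the horizontal plane with $\mathbb{C}$, and let $P^h$ be the horizontal part of $P$. For $z=(w,\psi)$, put
\[
\phi=(\phi_1,\phi_2)=\big(\rho(e^{-i\psi}-1),\ Y_{-\psi}w\big)\in\mathbb{C}\times\R^3.
\]
Then $\|\phi\|\ge|z|/2$, and $\Delta_z(P)=\Lambda_P\phi$, where $\Lambda_P\phi=\phi_1P^h/\rho+\phi_2$. The linear map $\Lambda_P$ has norm at most $\sqrt2$.

Let $\phi$ be any unit vector of $\mathbb{C}\times\R^3$, and let $\bar P$ be the mean of the $K$ positions in a window. By (b), the mean of $\|\Lambda_P\phi\|^2$ over these positions is at least
\[
|\phi_1|^2r^2/\rho^2+\|\Lambda_{\bar P}\phi\|^2\ge a_1:=r^2/(16\rho^2).
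\]
Indeed, either $|\phi_1|\ge1/4$ or $\|\Lambda_{\bar P}\phi\|\ge1/2$, and $r\le\rho$. Since $\|\Lambda_P\phi\|^2\le2$, at least $a_1K/4$ instants have $\|\Lambda_P\phi\|^2\ge a_1/2$.

By (a), for every unit vector $u$ some anchor $h$ satisfies $(P-h)^\top u\ge r$, while $\|P-h\|\le2\rho$. Each of those instants therefore has a packet with
\[
u_k^\top\Lambda_{p_k}\phi\ge a_2:=\frac{r}{2\rho}\sqrt{a_1/2}.
\]
By (c), the conditional probability that none of these packets is LOS is at most $e^{-a_1pK/4}$.

Apply this to each point of an $(a_2/3)$-net of the unit sphere. The size of the net depends only on $r/\rho$, so for $pK\ge K_0$ the total failure probability is at most $q_0$. Outside the failure event, every unit $\phi$ has a LOS packet with $u_k^\top\Lambda_{p_k}\phi\ge a_2/2$. By \eqref{convex}, the window is then tethered with $\mu=a_2/4$, and Theorem~\ref{th:filter}(i) applies. \hfill$\square$

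\end{document}
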